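# Identification under Censoring and Confounding by an Unmeasured Frailty in Semi-Competing Risks Data

Claude

*Autonomous unpublished manuscript*

**Running head**: Unmeasured Frailty in Semi-Competing Risks

## Abstract

Doubly robust methods for semi-competing risks require that the covariates behind censoring and treatment assignment be measured. We show that when these covariates act on the three transitions through a shared frailty, none of them has to be. The treatment-specific risks of the non-terminal event, of the terminal event without it, and of the terminal event following it are identified from the event histories and the treatment alone. The frailty distribution and all baseline hazards are nonparametric. Censoring and treatment may depend on the frailty in any way that respects positivity. The key condition is checkable from the observed data: the marginal Markov assumption must fail from the start of follow-up. Identification can be lost when that assumption holds, and no polynomial rate of estimation is possible in general. For $K$ latent classes, we remove all proportionality assumptions on the first two transitions. We then give a closed-form root-$n$ estimator of the treatment effect on the terminal event following the non-terminal event, and show that the minimax rate for the risk of the non-terminal event is $n^{-1/(2K)}$.

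**Keywords**: dependent censoring; illness-death model; Markov assumption; minimax rate; unmeasured confounding.

## 1 Introduction

In semi-competing risks data, death ends the observation of an illness, but a subject who falls ill remains under follow-up for death (Fine et al., 2001). Three risks summarize such data: illness, death without illness, and death following illness. Qin, Wang and Xu (2026) developed doubly robust estimators of their treatment-specific versions. These estimators need a measured covariate $Z$ given which both treatment and censoring are ignorable. In an aging cohort, any plausible $Z$ includes underlying health, which is not recorded.

For a single event time, censoring that depends on an unmeasured covariate leaves the survival function unidentified (Tsiatis, 1975). Semi-competing risks carry more information. Qin et al. (2026) point out that a process that is Markov given $Z$ is generally not Markov marginally. They impose the marginal assumption and therefore avoid the conditional one. We make the opposite choice. If the process is Markov given $Z$, then any dependence of mortality on the time of illness is produced by $Z$. We show that this dependence can be enough to undo both the censoring and the confounding.

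Existing remedies for dependent censoring use a known copula (Zheng and Klein, 1995), a parametric copula with parametric margins (Czado and Van Keilegom, 2023), or two kinds of proxies (Ying, 2022). Tedesco (2026) identifies a nonparametric Archimedean copula from one excluded covariate.

For frailty models, a single duration without covariates does not identify the frailty distribution (see Liu, 2026). Identification has come from regressors independent of the frailty (Elbers and Ridder, 1982), from paired durations (Oakes, 1989), and from repeated spells (Honoré, 1993; Abbring and van den Berg, 2003). Closest to our setting, Wang et al. (2001) and Alvarez et al. (2021) let censoring depend freely on the frailty. They use repetitions of one event governed by one baseline hazard.

In the illness-death model each event occurs at most once and has its own baseline hazard. Frailty versions are usually fitted with a gamma or log-normal frailty that is unrelated to censoring and treatment (Xu et al., 2010; Zhang et al., 2024). Putter and van Houwelingen (2015) ask to what extent frailties in multi-state models are identifiable. Knudsen et al. (2025) characterize when the conditional and marginal Markov properties can coexist, for an exposure process that does not depend on the frailty.

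Our contributions are as follows. First, we identify all three causal risks under a nonparametric shared frailty that also drives censoring and treatment (Theorem 1). To our knowledge, no earlier result does so without covariates, proxies or instruments. Second, we establish the limits of this identification (Theorem 2). Third, for finitely many latent classes we obtain root-$n$ inference for the effect on death following illness (Theorem 3) and the exact minimax rate for the risk of illness (Theorem 4).

Section 2 gives the notation and the form of the observed data distribution. Section 3 treats identification, Section 4 treats estimation, and Section 5 concludes. Proofs are in the Supplementary Material.

## 2 Semi-competing risks with an unmeasured covariate

### 2.1 Notations and assumptions

Let $A\in\{0,1\}$ be the treatment. Let $T_1^a$, $T_2^a$ and $C^a>0$ be the potential times of illness, death and censoring, with $T_1^a=\infty$ if death comes first. Write $T_1,T_2,C$ for the factual times, and set
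$$X_1=T_1\wedge T_2\wedge C,\quad X_2=T_2\wedge C,\quad \delta_j=1(X_j=T_j).$$
We observe $O=(X_1,X_2,\delta_1,\delta_2,A)$ over a finite follow-up period $[0,\tau]$. The covariate $Z$ is **not** observed. If some covariates are measured, the identification results apply conditionally on them.

The estimands are
$$\mathrm{CIF}_1^a(t)=P(T_1^a\le t),\quad \mathrm{CIF}_2^a(t)=P(T_2^a\le t,\,T_1^a=\infty),\quad \mathrm{CIF}_3^a(t\mid t_1)=P(T_2^a\le t\mid T_1^a=t_1).$$

**Assumption A.** For $a=0,1$:

1. (consistency) $(T_1,T_2,C)=(T_1^a,T_2^a,C^a)$ when $A=a$.
2. (exchangeability) $(T_1^a,T_2^a,C^a)\perp A\mid Z$.
3. (conditional independent censoring) $(T_1^a,T_2^a)\perp C^a\mid Z$.
4. (strict positivity) For some $\epsilon>0$, $P(A=a\mid Z)\ge\epsilon$ and $P(C^a\ge\tau\mid Z)\ge\epsilon$ almost surely.

**Assumption B.** There is a function $W=\alpha(Z)>0$ with the following properties.

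1. (shared frailty) Given $Z$ and under treatment $a$, the rates of illness, death without illness, and death following illness are $W\lambda_1^a(t)$, $W\lambda_2^a(t)$ and $W\lambda_3^a(t)$. Each $\lambda_j^a$ is positive, continuous and integrable on $(0,\tau]$.
2. (tails) All moments of $W$ are finite. Either $W$ is bounded, or its support contains $0$.

Assumption A is also made by Qin et al. (2026), with $Z$ measured. They further require the event-free probability at $\tau$ given $Z$ to be bounded below, which under B1 forces $W$ to be bounded. Assumption B2 is weaker, and also covers the gamma, log-normal and inverse Gaussian distributions.

We say that the marginal Markov assumption holds on $(0,t_0)$ under $a$ if the hazard of $T_2^a$ at $t$ given $T_1^a=s$ does not depend on $s$, for $0<s<t<t_0$.

**Assumption C.** For each $a$ and each $t_0\in(0,\tau)$, the marginal Markov assumption fails on $(0,t_0)$.

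### 2.2 The observed data distribution

Condition on $A=a$ and drop the superscript. Let $\lambda_0=\lambda_1+\lambda_2$, $\Lambda_j(t)=\int_0^t\lambda_j$ and $V=\Lambda_0-\Lambda_3$. Define
$$\nu_t(dw)=P(W\in dw,\ C>t),\qquad M_t(x)=\int we^{-w\{x+\Lambda_3(t)\}}\nu_t(dw),\qquad m_t=-M_t'/M_t,$$
and write $\nu=\nu_0$. By A4, $\epsilon\nu\le\nu_t\le\nu$ for $t<\tau$.

For $s<t$, write $P(X_1\in ds,\delta_1=1,X_2>t)=R(s,t)\,ds$. Let $h(s,t)$ be the observed death rate at $t$ among uncensored subjects who fell ill at $s$. Under Assumptions A and B,
$$P(X_1>t)=\int e^{-w\Lambda_0(t)}\nu_t(dw),\qquad R(s,t)=\lambda_1(s)M_t\{V(s)\},\qquad h(s,t)=\lambda_3(t)\,m_t\{V(s)\}.\tag{1}$$
The two types of observed first event have densities $\lambda_j(t)M_t\{V(t)\}$, $j=1,2$, so $\lambda_1/\lambda_2$ is identified.

Together, these functions determine the law of $O$ within the arm. They are also determined by it at every point, because they are continuous in $s$ and right-continuous in $t$.

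Fix $t$ in (1) and vary $s$. The unknown censoring mechanism enters only through $\nu_t$, which stays fixed, while $V(s)$ moves the argument of a Laplace transform. This is the source of identification.

**Lemma 1 (Assumption C is checkable).** Under Assumptions A and B, the following are equivalent for each $a$ and $t_0$:

1. The marginal Markov assumption holds on $(0,t_0)$.
2. Either $W$ is constant, or $\lambda_3=\lambda_1+\lambda_2$ on $(0,t_0)$.
3. The observed rate $h(s,t)$ does not depend on $s$ for $0<s<t<t_0$.

## 3 Identification of the causal risks

The difficulty in (1) is that the argument $V$, the factors $\lambda_1,\lambda_3$, and a different measure $\nu_t$ for every $t$ are all unknown. The main step is to separate $\lambda_3$ from the censoring.

**Lemma 2 (Identifiability of the third baseline hazard).** If two models satisfy Assumptions A–C and give the same law of $O$, then their hazards $\lambda_3^a$ are proportional, for each $a$.

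**Theorem 1 (Identifiability without measuring $Z$).** Suppose two models satisfy Assumptions A and B and give the same law of $O$, and that one of them satisfies Assumption C. Mark the second by tildes. Then there is a constant $c>0$ such that
$$\tilde\lambda_j^a=\lambda_j^a/c\quad(j=1,2,3;\ a=0,1),\qquad(\tilde W,\tilde A,\tilde C\wedge\tau)\overset{d}{=}(cW,A,C\wedge\tau).$$
In particular, with $L(x)=E(e^{-xW})$, the following are identified for $0<t_1<t\le\tau$:
$$\mathrm{CIF}_j^a(t)=-\int_0^tL'\{\Lambda_0^a(s)\}\,d\Lambda_j^a(s),\quad j=1,2,$$
$$\mathrm{CIF}_3^a(t\mid t_1)=1-\frac{L'\{\Lambda_0^a(t_1)+\Lambda_3^a(t)-\Lambda_3^a(t_1)\}}{L'\{\Lambda_0^a(t_1)\}}.$$

The theorem also identifies the hazard ratios $\lambda_j^1/\lambda_j^0$, which compare subjects of equal frailty. It identifies the propensity score and the censoring distribution as functions of the normalized frailty. The Appendix shows that the support condition in B2 cannot be dropped.

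**Theorem 2 (Limits of identification).** Let Assumptions A and B hold, with bounded baseline hazards and a bounded $W$ whose support is infinite. Suppose that, given $W$ and $A=a$, the censoring time has a density bounded away from zero on some interval $(0,t_0)$.

(a) If the marginal Markov assumption holds on $(0,t_0)$ under $a$, then another model satisfying Assumptions A and B has the same law of $O$ and a different $\mathrm{CIF}_1^a$.

(b) Whether or not it holds, for every integer $d\ge3$ there are a time $t$ and a sequence of models with the same baseline hazards and the same support of $W$, with the following properties. Their laws of $O$ are within $\chi^2$-divergence $O(1/n)$ of the given one, and their values of $\mathrm{CIF}_1^a(t)$ differ from the given one by at least a constant times $n^{-1/(2d)}$. Hence no estimator of $\mathrm{CIF}_1^a$ has a locally uniform polynomial rate.

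Consistent estimation is still possible. Fix $\epsilon$ and $\kappa$. Consider the models in which $W\in[\kappa^{-1},\kappa]$, the density of $C$ on $(0,\tau)$ is at most $\kappa$, and the baseline hazards lie in a compact set of positive functions in $C[0,\tau]$. This set is compact under uniform convergence of the hazards and weak convergence of the law of $(W,A,C\wedge\tau)$. The law of $O$ and the risks are continuous on it. By Theorem 1, minimizing the bounded Lipschitz distance to the empirical law therefore gives consistent risk estimates at every member satisfying Assumption C.

## 4 Estimation of relevant quantities

Theorem 2(b) shows that polynomial rates require a restriction on the latent distribution. We now let $Z$ take finitely many values. In exchange, proportionality is needed only for the third transition. The following replaces Assumptions B and C.

**Assumption D.** $Z$ takes the values $1,\dots,K$, each with positive probability, where $K\ge2$ is known. Given $Z=z$:

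1. (first transitions) $T_1^a$ has a sub-density $f_z^a$. Illness and death without illness are otherwise unrestricted.
2. (third transition) The death rate following illness is $w_z^a\lambda_3^a(t)$, where $\lambda_3^a$ is positive and integrable and $0<w_1^a<\dots<w_K^a$.
3. (censoring) $G_z^a(t)=P(C^a>t\mid Z=z)$ is continuous on $[0,\tau]$.

Again work within one arm, with class probabilities $p_z$. Normalize $\sum_z1/w_z=1$ and put $\Omega=\mathrm{diag}(w_z)$. Fix $t_0\in(0,\tau)$ and define vectors $g$ and $b$ by
$$g_z(s)=p_zf_z(s)G_z(t_0)e^{-w_z\{\Lambda_3(t_0)-\Lambda_3(s)\}},\qquad b_z(t)=\frac{G_z(t)}{G_z(t_0)}e^{-w_z\{\Lambda_3(t)-\Lambda_3(t_0)\}}.$$
Then
$$R(s,t)=g(s)^\top b(t),\qquad R(s,t)h(s,t)=\lambda_3(t)\,g(s)^\top\Omega\,b(t).\tag{2}$$
With $\zeta(x)=(1,x,\dots,x^{K-1})^\top$, let
$$\Phi(t)=\int_0^t\zeta(s/t)g(s)^\top ds,\qquad \Phi_0=\Phi(t_0),\qquad\Gamma=\int_{t_0}^\tau b(t)b(t)^\top dt.$$

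**Assumption E.** In each arm, $\Phi_0$ and $\Gamma$ are nonsingular.

This requires the classes to differ in their timing of illness before $t_0$ and of exit after $t_0$. For Theorem 3, any bounded $\zeta$ with first coordinate $1$ may be used.

### 4.1 Death following illness

For $t\in[t_0,\tau]$, consider the observable vectors
$$y(t)=E\{\zeta(X_1/t_0)\delta_11(X_1\le t_0,X_2>t)\},\qquad N(t)=E\{\zeta(X_1/t_0)\delta_1\delta_21(X_1\le t_0<X_2\le t)\}.$$
By (2), $y=\Phi_0b$ and $dN=\Phi_0\Omega b\,d\Lambda_3$. Therefore
$$B_0\,dN=y\,d\Lambda_3,\qquad B_0=\Phi_0\Omega^{-1}\Phi_0^{-1}.\tag{3}$$
This is a matrix version of the Nelson–Aalen equation, and it involves no censoring weights. To eliminate $\Lambda_3$, let $e_1$ be the first unit vector and define, for $K\times K$ matrices $B$,
$$(\mathcal LB)(t)=\int_{t_0}^t\{y_1(u)I-y(u)e_1^\top\}B\,dN(u).$$

**Lemma 3 (A linear estimating equation).** Under Assumptions A, D and E, the kernel of $\mathcal L$ is spanned by $B_0$.

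Replace $y$ and $N$ by sample averages, and proceed as follows.

1. Obtain $\hat B$ by minimizing $\int_{t_0}^\tau|\hat{\mathcal L}B|^2dt$ subject to $\mathrm{tr}\,B=1$. This is linear least squares.
2. Take $1/\hat w_1>\dots>1/\hat w_K$ to be the eigenvalues of $\hat B$. Take the columns of $\hat\Phi_0$ to be its eigenvectors, scaled to sum to $\hat y(t_0)$.
3. Set $\hat b=\hat\Phi_0^{-1}\hat y$ and $d\hat\Lambda_3=e_1^\top\hat B\,d\hat N/\hat y_1$ on $[t_0,\tau]$.

Throughout, an estimator is set to zero if a step is undefined. Recovering latent classes by diagonalization is a known device (Hu, 2008; Kasahara and Shimotsu, 2009). It normally needs three conditionally independent measurements. Here there are only two, the illness time and the exit, and (3) takes the place of the third.

The class-specific risks are
$$\mathrm{CIF}_{3,z}^a(t\mid t_1)=1-\exp[-w_z^a\{\Lambda_3^a(t)-\Lambda_3^a(t_1)\}].$$
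Let $\omega_z=P(Z=z\mid\delta_1=1,X_1\le t_0<X_2)$, which is proportional to $\sum_aP(A=a)(\Phi_0^a)_{1z}$. Define
$$\Delta(t\mid t_1)=\sum_z\omega_z\{\mathrm{CIF}_{3,z}^1(t\mid t_1)-\mathrm{CIF}_{3,z}^0(t\mid t_1)\}.$$
The contrast $\mathrm{CIF}_3^1-\mathrm{CIF}_3^0$ compares different mixtures of classes, even in a randomized trial. The contrast $\Delta$ uses the same mixture under both treatments.

**Theorem 3 (Root-$n$ inference).** Under Assumptions A, D and E, the plug-in estimators of $\omega_z$, $\mathrm{CIF}_{3,z}^a$ and $\Delta$ are root-$n$ consistent and jointly asymptotically Gaussian, as processes in $t_0\le t_1\le t\le\tau$. The nonparametric bootstrap is consistent for their limit law.

### 4.2 Risk of illness

Let $\mathrm{CIF}_1(t)=P(T_1\le t\mid A=a)$, which equals $\mathrm{CIF}_1^a(t)$ under randomization. Let $\mathbb P_n$ denote the average over $n$ subjects from this arm. Define
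$$\xi=\delta_11(X_1\le t_0)\,\Gamma^{-1}\int_{t_0}^\tau b(t)1(X_2>t)\,dt,\qquad\psi_z(s)=b_z(0)e^{-w_z\Lambda_3(s)}.$$
By (2), $E\{\xi1(X_1\in ds)\}=g(s)\,ds$ for $s\le t_0$. Also $\psi_zg_z=p_zf_z$. Hence, for $t\le t_0$,
$$\Phi(t)=E\{\zeta(X_1/t)1(X_1\le t)\xi^\top\},\qquad\mathrm{CIF}_1(t)=E\{1(X_1\le t)\psi(X_1)^\top\xi\}.\tag{4}$$
Substituting $\hat b$ gives $\hat\xi$, and the sample version of the first equation gives $\hat\Phi(t)$.

It remains to estimate $\psi$, which requires following the censoring back to time zero. Let $L_n=\lceil n^{1/(2K)}\rceil$, $\eta=t_0/L_n$ and $s_l=l\eta$. For $1\le l<L_n$, put
$$U_l=\zeta(X_1/s_l)\delta_11(X_1\le s_l<X_2\le s_{l+1}),$$
$$\hat d_l=\hat\Phi(s_l)^{-1}\mathbb P_nU_l,\qquad\hat d_l^*=\hat\Phi(s_l)^{-1}\mathbb P_n(\delta_2U_l).$$
Then set
$$\hat b_z(s_l)=1+\sum_{j\ge l}\hat d_{j,z},\qquad\hat\psi_z(s)=\hat b_z(s_1)\exp\Big\{-\sum_{l:\,s_{l+1}\le s}\hat d^*_{l,z}/\hat b_z(s_l)\Big\},$$
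$$\widehat{\mathrm{CIF}}_1(t)=\mathbb P_n\{1(X_1\le t)\hat\psi(X_1)^\top\hat\xi\}.$$

Let $\mathcal P_\kappa$ be the set of models for one arm that satisfy Assumptions A and D and the following bounds, where $\sigma_{\min}$ is the smallest singular value:

- The $f_z$ and the class-specific censoring hazards are at most $\kappa$, and $\kappa^{-1}\le\lambda_3\le\kappa$.
- $w_K\le\kappa$ and $w_{z+1}-w_z\ge\kappa^{-1}$.
- $\sigma_{\min}(\Gamma)\ge\kappa^{-1}$, and $\sigma_{\min}\{\Phi(t)\}\ge t^K/\kappa$ for $0<t\le t_0$.

The order $t^K$ is the one obtained near zero for any smooth $g$ whose Wronskian at $0$ is nonzero.

**Theorem 4 (Minimax rate).**

(a) Uniformly over $\mathcal P_\kappa$,
$$\sup_{t\le t_0}|\widehat{\mathrm{CIF}}_1(t)-\mathrm{CIF}_1(t)|=O_p(n^{-1/(2K)}).$$

(b) For all sufficiently large $\kappa$ there is $c>0$ such that, for all large $n$,
$$\inf_{\hat\theta}\sup_{\mathcal P_\kappa}P\{|\hat\theta-\mathrm{CIF}_1(t_0)|\ge cn^{-1/(2K)}\}\ge c.$$

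The slow rate comes from the earliest dropouts. They leave before enough illnesses have occurred to reveal which classes are being lost.

## 5 Discussion

The failure of the marginal Markov assumption is usually treated as a defect of the data. Under a shared frailty, it allows the three causal risks to be identified without measuring the causes of censoring or of treatment. In the Markov case $\lambda_3=\lambda_1+\lambda_2$, the illness time says nothing further about the frailty of those currently ill, as with the arrival times of a mixed Poisson process. This is why identification is lost in Theorem 2(a).

Our results exchange the requirement that $Z$ be measured for structural assumptions. A direct effect of illness duration on mortality would violate B1 and D2. In Theorem 1 the two arms are aligned through the upper tail of $W$, which is a form of identification at infinity (Chamberlain, 1986). That step is unnecessary in a randomized trial. In Theorem 3 the arms are aligned by the ordering of the classes.

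We have not determined the exact rate for a general frailty distribution, nor treated unknown $K$. Under Assumption D alone, we make no claim about $\mathrm{CIF}_2^a$ or about the population effect on illness under confounding. Finite-sample performance remains to be studied.

## Appendix: the support condition cannot be dropped

Take no censoring and two identical randomized arms. Let $c=1/(1-\log2)$, and let $V$ solve
$$\frac{1+V'}{c(1-V)^2}=\frac{V'}{1-V}+\frac1{2+t},\qquad V(0)=0.$$
Then $V'(0)=1/(2\log2)-1$, so $-1<V'<0$ on $[0,\tau]$ for small $\tau$.

The first model has a standard exponential $W$, with $\lambda_3=1$ and $\lambda_1=\lambda_2=(1+V')/2$. The second has $P(\tilde W=i)=c(1-1/i)2^{-i}$ for $i=2,3,\dots$, with
$$\tilde\lambda_3=\frac1{2+t},\qquad\tilde\lambda_j=\frac{\lambda_j}{c(1-V)^2},\quad j=1,2.$$

The differential equation gives $\tilde V=-\log(1-V)$. Since $E(\tilde We^{-x\tilde W})=c(2e^x-1)^{-2}$, both models have $R(s,t)=\lambda_1(s)\{1+V(s)+t\}^{-2}$. Without censoring, $R$ and $\lambda_1/\lambda_2$ determine the law of $O$. Both models satisfy Assumptions A, B1 and C and have finite moments, yet one frailty is continuous and the other is discrete.

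## Supplementary Material

### S.1 Identifiability proofs

We use the following standard facts.

- $M_t$ is analytic on $\mathrm{Re}\,x>-\Lambda_3(t)$ and tends to $0$ as $x\to\infty$. Its values on any interval determine the measure $e^{-w\Lambda_3(t)}\nu_t(dw)$.
- $m_t(x)$ and $-m_t'(x)$ are the mean and variance of a tilted distribution equivalent to $\nu$. Hence $m_t'<0$ unless $W$ is constant, and $m_t(x)\to\inf\mathrm{supp}\,\nu$ as $x\to\infty$.
- If $W$ is bounded, then $M_t$ is entire and $m_t(x)\to\sup\mathrm{supp}\,\nu$ as $x\to-\infty$.

**Proof of Lemma 1.** If $W$ is constant, all three statements hold. Otherwise $m_t$ is strictly decreasing, since $\nu_t$ is equivalent to the law of $W$ by A4. By (1), statement 3 then holds exactly when $V$ is constant on $(0,t_0)$, which is statement 2. The marginal hazard in statement 1 is given by the formula for $h$ with $\nu_t$ replaced by the law of $W$, so the same argument applies to it. ∎

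Now take two models as in Lemma 2 and fix an arm. Put $\rho=\lambda_3/\tilde\lambda_3$ and $k=\log(\lambda_1/\tilde\lambda_1)$. By (1), for $0<s<t<\tau$,
$$\tilde M_t\{\tilde V(s)\}=e^{k(s)}M_t\{V(s)\},\qquad\tilde m_t\{\tilde V(s)\}=\rho(t)\,m_t\{V(s)\}.\tag{S1}$$
The first identity shows that $k$ is continuously differentiable. Differentiate its logarithm in $s$ and use the second identity:
$$k'(s)=m_t\{V(s)\}\{V'(s)-\rho(t)\tilde V'(s)\}.\tag{S2}$$

**Proof of Lemma 2.** Suppose $\rho$ is not constant. Then for some $t_0>0$ its range on $(t_0,\tau)$ is a nondegenerate interval. By Lemma 1, both frailties are nonconstant, and $V'\ne0$ on some open interval $J\subset(0,t_0)$.

On $J$, write $\tilde V=\varphi(V)$ and $k=\ell(V)$. The second identity in (S1) gives $\varphi'>0$, so the two models play symmetric roles on $J$. Equation (S2) becomes
$$\ell'(x)=m_t(x)\{1-\rho(t)\varphi'(x)\},\qquad x\in V(J),\ t_0<t<\tau.\tag{S3}$$
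The factor in braces cannot vanish for two values of $\rho$, so $\ell'$ has no zero. By B2 there are two cases.

*Case 1: one of the frailties is bounded.* By symmetry, let it be $W$. By (S3),
$$1/m_t=u-\rho(t)v\quad\text{on }V(J),\qquad u=1/\ell',\quad v=\varphi'/\ell'\ne0.$$
Using two times with different values of $\rho$, we can write $u$ and $v$ as linear combinations of two functions $1/m_t$. They therefore extend to meromorphic functions on $\mathbb C$. With $q=u/v$, the identity theorem gives
$$\frac{M_t'}{M_t}=-\frac1{v\{q-\rho(t)\}}\quad\text{on }\mathbb C,\qquad t_0<t<\tau.\tag{S4}$$

Suppose $q$ is constant. The function $\{q-\rho(t)\}m_t(x)=1/v(x)$ does not depend on $t$. As $x\to-\infty$, every $m_t(x)$ has the same positive limit. Thus $\rho$ is constant on $(t_0,\tau)$, a contradiction.

Suppose $q$ is not constant. By Picard's theorem it omits at most two values. The zeros and poles of $v$ and $q'$ form a countable set. So for uncountably many values $r=\rho(t)$ there is a point $x_r$ outside this set with $q(x_r)=r$.

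By (S4), $M_t'/M_t$ has a simple pole at $x_r$ with residue $-1/(vq')(x_r)$. Because $M_t$ is entire, this residue is the order of a zero of $M_t$, a positive integer. Some integer $i$ must occur at uncountably many points $x_r$, and hence $-1/(vq')\equiv i$. Now (S4) reads $M_t'/M_t=iq'/\{q-\rho(t)\}$, so
$$M_t=c_t\{q-\rho(t)\}^i,\qquad c_t\ne0.$$
Since $M_t(x)\to0$ as $x\to+\infty$, we get $q(x)\to\rho(t)$ for every $t\in(t_0,\tau)$. This is again a contradiction.

*Case 2: both supports contain $0$.* Exchanging the models reverses the sign of $\ell'$, so assume $\ell'<0$. Choose $t,t'\in(t_0,\tau)$ with $r=\rho(t)>r'=\rho(t')$, and fix $x_1\in V(J)$.

Both $m_t$ and $\tilde m_t$ are analytic, have negative derivative, and decrease to $0$. By (S1), the formula $\varphi=\tilde m_t^{-1}(r\,m_t)$ therefore extends $\varphi$ analytically to $[x_1,\infty)$. By (S3) and analyticity,
$$m_t(1-r\varphi')=m_{t'}(1-r'\varphi')\quad\text{on }[x_1,\infty).$$
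The two sides cannot both vanish, so they remain negative. Consequently
$$\frac{m_{t'}}{m_t}=\frac{r\varphi'-1}{r'\varphi'-1}\ge\frac r{r'}>1.$$
Integration gives $M_{t'}\le\text{const}\cdot M_t^{r/r'}$ on $[x_1,\infty)$. Hence $M_{t'}(x)/M_t(x)\to0$ as $x\to\infty$.

On the other hand, positivity gives
$$\frac{M_{t'}(x)}{M_t(x)}\ge\epsilon\,\frac{M_0\{x+\Lambda_3(t')\}}{M_0\{x+\Lambda_3(t)\}}.$$
The right side tends to $\epsilon$, because $-M_0'/M_0\to0$. This contradiction completes the proof. ∎

**Proof of Theorem 1.** By Lemma 1, both models satisfy Assumption C. Fix an arm. By Lemma 2, we may rescale $\tilde W$ and its hazards within this arm so that $\rho\equiv1$.

*Step 1: the other two hazards.* Since $\lambda_1/\lambda_2$ is identified, $\tilde\lambda_0=e^{-k}\lambda_0$. Equation (S2) becomes
$$k'(s)=m_t\{V(s)\}\,\lambda_0(s)\{1-e^{-k(s)}\},\qquad 0<s<t<\tau.$$
By uniqueness for ordinary differential equations, either $k\equiv0$ or $k$ has no zero.

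Suppose $k$ has no zero. Then $m_t\{V(s)\}$ does not depend on $t\in(s,\tau)$. Since $V$ is nonconstant on every initial interval, any two of the functions $m_t$ agree on an interval. The measures $e^{-w\Lambda_3(t)}\nu_t(dw)$ are therefore proportional to one another. They converge to $\nu$ in total variation as $t\downarrow0$, so
$$e^{-w\Lambda_3(t)}\nu_t(dw)=\beta(t)\,\nu(dw),\qquad\beta(0+)=1.$$
By the second identity in (S1), the same holds in the second model with a function $\tilde\beta$.

Let $F$ and $\tilde F$ be the Laplace transforms of $\nu$ and $\tilde\nu$. By the last display they are finite on $(-\Lambda_3(t),\infty)$ for every $t<\tau$. The first identity in (S1) reads
$$\tilde\beta(t)\tilde F'\{\tilde V(s)\}=e^{k(s)}\beta(t)F'\{V(s)\}.$$
Thus $\tilde\beta/\beta$ is constant, hence equal to $1$, and $\tilde F'(\tilde V)=e^kF'(V)$.

The formula for $P(X_1>t)$ in (1) now gives $F(V)=\tilde F(\tilde V)$. Differentiating,
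$$(\lambda_0-\lambda_3)F'(V)=(e^{-k}\lambda_0-\lambda_3)\,e^kF'(V).$$
This forces $k=0$, a contradiction. Hence $k\equiv0$, and all three hazards agree.

*Step 2: frailty and censoring.* Now $\tilde V=V$. By (S1) and Assumption C, $\tilde M_t=M_t$ on an interval for each $t\in(0,\tau)$. Thus $\tilde\nu_t=\nu_t$. Letting $t\downarrow0$ gives $\tilde\nu=\nu$.

*Step 3: aligning the arms.* Undo the rescaling. There are $c_0,c_1>0$ such that $\tilde\lambda_j^a=\lambda_j^a/c_a$ and, within arm $a$, $(\tilde W,\tilde C\wedge\tau)$ has the law of $(c_aW,C\wedge\tau)$.

By A4, the ratio $E(W^i\mid A=1)/E(W^i\mid A=0)$ is bounded away from $0$ and $\infty$ uniformly in $i\ge1$. The same is true for $\tilde W$. Hence $(c_1/c_0)^i$ is bounded away from $0$ and $\infty$, so $c_0=c_1$.

The formulas for the risks follow by averaging over $W$ in B1. They are unchanged by the common rescaling. ∎

### S.2 Proof of Theorem 2

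Both lower bounds in this paper use the standard moment-matching idea and Le Cam's two-point bound (Tsybakov, 2009, Theorem 2.2). The latter says that if $\chi^2(P',P)=O(1/n)$, then any estimator based on $n$ observations misses the target by at least half the difference between its two values, under $P$ or under $P'$, with probability bounded away from zero.

The law of $O$ and the risks depend only on the baseline hazards and the law of $(W,A,C)$. We may therefore take $Z=W$. In arm $a$, let $q$ be a polynomial of degree $d\ge3$ that is orthogonal in $L^2(\nu)$ to all polynomials of lower degree. For $0<\eta\le t_0$, set
$$\nu_t^*(dw)=\nu_t(dw)+\gamma(\eta-t)_+e^{w\Lambda_0(t)}q(w)\,\nu(dw).$$
Leave the hazards, $P(A=a)$ and the other arm unchanged.

For a small fixed $\gamma>0$, $\nu_0^*$ is a probability measure. The lower bound on the censoring density makes $\nu_t^*$ decreasing in $t$. Assumptions A and B continue to hold, possibly with a smaller $\epsilon$. The change in $\mathrm{CIF}_1^a(t)$ is
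$$\gamma\eta\,P(A=a)\int_0^t\lambda_1(s)\int we^{-w\Lambda_0(s)}q(w)\,\nu(dw)\,ds.$$
Since $q\nu\ne0$, uniqueness of Laplace transforms shows that this is nonzero for some $t$ not depending on $\eta$.

Because $q$ is orthogonal to $1$ and $w$, neither $P(X_1>t)$ nor the first-event densities change. So the law of $O$ changes only on $\{A=a,\delta_1=1,X_2\le\eta\}$. Let
$$I_j(s,t)=\int w^je^{w\{V(t)-V(s)\}}q(w)\,\nu(dw).$$
For $s<t<\eta$, the density of illness at $s$ and death at $t$ changes by
$$\gamma\lambda_1(s)\lambda_3(t)(\eta-t)I_2.$$
The density of illness at $s$ and censoring at $t$ changes by
$$\gamma\lambda_1(s)\{I_1-(\eta-t)\lambda_0(t)I_2\}.$$

In part (a), $V$ is constant on $(0,t_0)$ by Lemma 1. Then $I_1=I_2=0$, and the law of $O$ is unchanged.

In part (b), Taylor expansion gives $I_j=O(\eta^{d-j})$. Both densities have relative change $O(\eta^{d-1})$, on an event of probability $O(\eta^2)$. The $\chi^2$-divergence is therefore $O(\eta^{2d})$. Take $\eta=n^{-1/(2d)}$. ∎

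### S.3 Proofs of Lemma 3 and Theorem 3

**Proof of Lemma 3.** Equation (3) gives $\mathcal LB_0=0$. Conversely, suppose $\mathcal LB=0$ and put $Q=BB_0^{-1}$. By (3),
$$y_1(t)\,Qy(t)=\{e_1^\top Qy(t)\}\,y(t)$$
for almost every $t$, and hence for every $t$ by continuity. Since $y_1>0$, each $y(t)$ is an eigenvector of $Q$. Its eigenvalue is continuous in $t$ and lies in a finite set, so it is constant. By Assumption E, the vectors $y(t)$ span $\mathbb R^K$. Thus $Q$ is a multiple of the identity. ∎

**Proof of Theorem 3.** The functions defining $y$ and $N$ form bounded VC classes. Hence $\sqrt n(\hat y-y,\hat N-N)$ has a Gaussian limit, jointly over the arms and with the sample proportion treated. Both empirical functions have uniformly bounded variation.

The map $(F,N)\mapsto\int_{t_0}^{\cdot}F\,dN$ is Hadamard differentiable at any pair of bounded variation, when the variation of the second argument is kept bounded (van der Vaart and Wellner, 1996, Lemma 3.9.17). So $\mathcal L$ and its Gram matrix are differentiable functions of $(y,N)$.

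By Lemma 3 and $\mathrm{tr}\,B_0=1$, $\mathcal L$ is injective on matrices of trace zero. The normal equations for $\hat B$ are therefore nonsingular at the truth, where their solution is $B_0$. The eigenvalues of $B_0$ are real and simple, so its eigenvalues and eigenspaces are real and smooth nearby. The identity $y(t_0)=\Phi_0(1,\dots,1)^\top$ fixes the scale of each eigenvector smoothly.

The remaining operations are smooth maps and one further integral, with $y_1$ bounded away from zero. By D2, ordering the eigenvalues assigns the same labels in both arms. The result follows from the functional delta method and its bootstrap version (van der Vaart and Wellner, 1996, Theorems 3.9.4 and 3.9.11). ∎

### S.4 Proof of Theorem 4

**Upper bound.** All bounds below are uniform over $\mathcal P_\kappa$. On this class the $b_z$ are Lipschitz and bounded away from $0$ and $\infty$.

*Step 1: the estimators on $[t_0,\tau]$.* By the Arzelà–Ascoli theorem, the tuples $(\Phi_0,w,b,\Lambda_3)$ have compact closure under uniform convergence. The bounds used in the proof of Lemma 3 persist in the closure, and $\mathcal L$ is continuous there. Hence $\mathcal L$ is uniformly bounded below on matrices of trace zero.

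Integration by parts gives $\|\hat{\mathcal L}-\mathcal L\|=O_p(n^{-1/2})$. Since $\|\hat{\mathcal L}(\hat B-B_0)\|\le2\|\hat{\mathcal L}B_0\|$, we get $\hat B-B_0=O_p(n^{-1/2})$. The eigenvalues are uniformly separated and $\Phi_0$ is uniformly well conditioned. Therefore $\sup_{[t_0,\tau]}|\hat b-b|=O_p(n^{-1/2})$, and
$$|\hat\xi-\xi|\le\delta_1\,O_p(n^{-1/2})\tag{S5}$$
simultaneously for all observations.

*Step 2: inverting $\hat\Phi(s_l)$.* Because $n^{-1/2}\asymp\eta^K$ and $K\ge2$,
$$\sum_ls_l^{-K}(s_l/n)^{1/2}=n^{-1/2}\eta^{1/2-K}\sum_ll^{1/2-K}=O(\eta^{1/2}).\tag{S6}$$
The vector $\xi$ is bounded, and $P(\delta_1=1,X_1\le s_l)=O(s_l)$. With $\xi$ in place of $\hat\xi$, the error of $\hat\Phi(s_l)$ thus has expected norm $O\{(s_l/n)^{1/2}\}$. By (S5), using $\hat\xi$ adds at most $O_p(n^{-1/2})\,\mathbb P_n\{\delta_11(X_1\le s_l)\}$, with a factor common to all $l$. So (S6) gives
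$$\sum_ls_l^{-K}\|\hat\Phi(s_l)-\Phi(s_l)\|=O_p(\eta^{1/2}).\tag{S7}$$
In particular, with probability tending to one, $\|\hat\Phi(s_l)^{-1}\|\le2\kappa s_l^{-K}$ for every $l$.

*Step 3: the increments.* Let $d_l=b(s_l)-b(s_{l+1})$ and $d_l^*=\int_{s_l}^{s_{l+1}}\Omega b\,d\Lambda_3$. Both are $O(\eta)$. By (2), $EU_l=\Phi(s_l)d_l$ and $E(\delta_2U_l)=\Phi(s_l)d_l^*$. Hence
$$|\hat d_l-d_l|\le2\kappa s_l^{-K}\big\{|\mathbb P_nU_l-EU_l|+\|\hat\Phi(s_l)-\Phi(s_l)\|\,|d_l|\big\},$$
and likewise for $d_l^*$. Since $P(U_l\ne0)=O(s_l\eta)$, the first term in braces has mean $O\{(s_l\eta/n)^{1/2}\}$. Summing and applying (S6) and (S7),
$$\sum_l\big(|\hat d_l-d_l|+|\hat d_l^*-d_l^*|\big)=O_p(\eta).$$

*Step 4: conclusion.* Since $b_z(t_0)=1$, it follows that $\max_l|\hat b(s_l)-b(s_l)|=O_p(\eta)$. Also $b(s_1)-b(0)=O(\eta)$, and
$$d^*_{l,z}/b_z(s_l)=w_z\{\Lambda_3(s_{l+1})-\Lambda_3(s_l)\}+O(\eta^2).$$
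Therefore $\sup_{s\le t_0}|\hat\psi(s)-\psi(s)|=O_p(\eta)$. With the true $\psi$ and $\xi$, the sample version of the second equation in (4) has uniform error $O_p(n^{-1/2})$, because it averages over a bounded VC class. Together with (S5), this proves (a).

**Lower bound.** Fix distinct normalized $w_z$. Take $p_z=1/K$, $\lambda_3=1$ and $G_z(t)=e^{-t}$. In every class, let death without illness have sub-density $c_0=1/(4\tau)$ on $[0,\tau]$. Let
$$f_z(s)=c_0\{1+c_1\,1(z=K,\ s>t_0/2)\},\qquad 0<c_1<1.$$

We first check that this model lies in $\mathcal P_\kappa$. The $b_z$ are exponentials with distinct rates, so $\Gamma$ is nonsingular.

For $c_1=0$, each $g_z(s)$ is a positive multiple of $e^{w_zs}$. A nonzero combination of these functions has at most $K-1$ zeros. It therefore cannot be orthogonal on $(0,t)$ to all polynomials of degree below $K$, and so $\Phi(t)$ is nonsingular for every $t>0$. Near zero, up to a fixed scaling of the columns,
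$$\Phi(t)/t=H\,\mathrm{diag}(t^j/j!)_{j=0}^{K-1}\,(w_z^j)_{j,z}+O(t^K),$$
where $H$ is the Hilbert matrix and the last factor is a Vandermonde matrix. Hence $\sigma_{\min}\{\Phi(t)\}$ is at least a constant times $t^K$ on $(0,t_0]$. This persists for small $c_1>0$, which affects only $t>t_0/2$.

For the second model, keep the event distributions within classes. With $\eta=n^{-1/(2K)}<t_0/2$, set
$$P(Z=z,C>t)=e^{-t}/K+\gamma(\eta-t)_+v_z,\qquad v_z=\prod_{z'\ne z}(w_z-w_{z'})^{-1}.$$
These divided-difference weights satisfy $\sum_zv_zw_z^j=0$ for $0\le j\le K-2$. For a small fixed $\gamma>0$, the censoring hazards remain positive and bounded. Neither $g$ nor the restriction of $b$ to $[t_0,\tau]$ changes. Thus both models belong to $\mathcal P_\kappa$ for a large fixed $\kappa$.

The law of $O$ can change only where $X_2\le\eta$. On $\delta_1=0$ it does not change, because the first transitions are the same in all classes before $\eta$ and $\sum_zv_z=0$. For illness at $s$ and exit at $t$, with $s<t<\eta$, the censoring and death densities change respectively by
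$$\gamma c_0\sum_zv_ze^{-w_z(t-s)}\qquad\text{and}\qquad\gamma c_0(\eta-t)\sum_zv_zw_ze^{-w_z(t-s)}.$$
Both are $O(\eta^{K-1})$. The original densities are bounded below on this triangle, whose area is $\eta^2/2$. So the $\chi^2$-divergence is $O(\eta^{2K})=O(1/n)$.

The two values of $\mathrm{CIF}_1(t_0)$ differ by $\gamma\eta\,v_Kc_0c_1t_0/2$, a fixed nonzero multiple of $n^{-1/(2K)}$. The two-point bound proves (b). ∎
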